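\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\fhat}{\widehat f}
\newcommand{\ftil}{\widetilde f}
\newcommand{\ahat}{\widehat a}
\newcommand{\bhat}{\widehat b}
\newcommand{\lhat}{\widehat\ell}
\newcommand{\shat}{\widehat\sigma}
\newcommand{\mubar}{\overline\mu}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
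\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Distributions and Coverage Accuracy for\\ Additive Monotone Models under the Fixed Lattice Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop exact and higher-order distribution theory for the least squares estimator of a component of an additive monotone model on a lattice. Univariate isotonic regression is a special case. For i.i.d.\ errors with a bounded density and an arbitrary signal, we express the finite-sample law of the fitted component through the densities of sample means of the errors. This extends Sparre Andersen's theorem for a constant signal. We then determine analytically the limiting distribution at the critical resolution of $n^{1/3}$ design levels. The result is a discrete version of Groeneboom's formula for the Chernoff distribution, in which a Fredholm determinant takes the role of the Airy function. Finally, suppose there are $n^\beta$ levels with $\beta>1/3$, the component is locally smooth with a positive derivative, and the error law has all moments and is sufficiently smooth. We expand the distribution of the block-size pivot to all orders. When the noise level is known or estimated away from the target point, the two-sided tuning-free interval for the component plus the intercept has the coverage given by the critical law, up to $O(n^{-2/3})$. Its coverage error is $O(n^{-2/3}+n^{-(3\beta-1)/2})$. For the centered component and $\beta>5/9$, the interval overcovers by a term of exact order $n^{-1/3}$, which a tuning-free correction removes.
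\end{abstract}

\noindent\textbf{Keywords:} isotonic regression, additive model, convex minorant, Fredholm determinant, coverage error, Chernoff distribution.

\section{Introduction}
A shape constraint allows a regression function to be estimated without a bandwidth, and an additive structure keeps the problem tractable when there are several covariates. The additive monotone model uses both:
\begin{equation}\label{model}
Y_i=\mu^*+f_1^*(x_{i,1})+\cdots+f_d^*(x_{i,d})+\veps_i,\qquad i=1,\dots,n.
\end{equation}
Each $f_j^*:[0,1]\to\R$ is nondecreasing with $\sum_if_j^*(x_{i,j})=0$, and the errors are i.i.d.\ with mean zero and variance $\sigma^2>0$. The least squares estimator (LSE) $(\widehat\mu,\fhat_1,\dots,\fhat_d)$ minimizes the residual sum of squares under the same constraints. We study the first component and write
\[
f=\mu^*+f_1^*,\qquad \ftil=\widehat\mu+\fhat_1 .
\]
For a level $x_0$ of the first covariate, $N$ is the number of observations whose first coordinate lies in the constant piece of $\fhat_1$ containing $x_0$.

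\citet{Ren} gave the first-order theory for a lattice with $n^\beta$ levels in the first coordinate. The limit of $\fhat_1(x_0)$ is Gaussian for $\beta<1/3$ and of Chernoff type for $\beta>1/3$. At $\beta=1/3$ it is the slope of the greatest convex minorant of a Gaussian random walk with parabolic drift. For $\beta>1/3$, the error multiplied by $\sqrt N/\sigma$ is asymptotically pivotal, which gives a confidence interval with no tuning parameter.

This theory leaves two questions open. The first, raised in Remark~2.3 of \citet{Ren}, is whether the critical law can be found analytically, as \citet{G89} did for the Chernoff law. The second is how accurate the interval is. Both require a description of the convex minorant of a random walk with curved drift before the Brownian limit is taken. We give such a description and use it to answer them.

\subsection{Related work}
The model \eqref{model} is due to \citet{Bacchetti}. \citet{MY} studied it under random designs, and \citet{GS} showed that on a lattice it separates into univariate problems. The three regimes and the critical law appear for current status data on a grid in \citet{TBK}. The block-size pivot was introduced by \citet{DHZ} as an alternative to the likelihood ratio of \citet{BW01}. \citet{HK} proved a Berry--Esseen bound of order $n^{-1/3}$, up to logarithms, for the univariate isotonic estimator. Their bound does not cover the pivot, and we know of no published rate for the coverage error of block-size intervals.

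For a constant signal, the law of the convex minorant goes back to \citet{SA}; see \citet{AP} and, for isotonic regression, \citet{SGP}. For Brownian motion with parabolic drift it was found by \citet{G89,G11}. For Gaussian errors, the relevant orthant probabilities can be evaluated numerically \citep{MHK}.

The work closest to our method comes from physics. \citet{FMP} study sticky particles with Gaussian velocities, which is the same random walk problem. They write the law of the clusters as a product of constrained random walk probabilities, derive closed kinetic equations, and evaluate the factors in the continuum limit. \citet{MS} put such equations in Lax form. Our recursion \eqref{rec} is an equation of this kind. Multiplicative statistics of the Airy point process with bounded weights are known to be related to the Stark and cylindrical Korteweg--de Vries (KdV) equations \citep{CCR,CGRT}. The determinant that governs the critical law is such a statistic, with an unbounded weight.

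\subsection{Our contributions}
Our first contribution is exact distribution theory. Theorem~\ref{thm-exact} gives the law of the whole fit $\ftil$ for any signal and any bounded error density. Theorem~\ref{thm-critical} answers Ren's question. It gives the joint law of the critical limit and its block in terms of the Airy semigroup restricted to a half-line and its Fredholm determinant $D$. The block weights are generated by $-2(\log D)''$, and the remaining factor has an explicit Laplace transform that solves $\Lambda''=\{s-2(\log D)''\}\Lambda$. Replacing $D$ by the Airy function in these two relations gives Groeneboom's formulas.

Our second contribution is the coverage accuracy of block-size intervals. Suppose that $\beta>1/3$, that $f$ is smooth near $x_0$ with $f'(x_0)>0$, and that the errors and the estimator $\shat$ satisfy Assumptions~\ref{as-error} and~\ref{as-sigma}. Theorem~\ref{thm-coverage} shows that, for fixed $u>0$,
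\[
\P\big\{\sqrt N\,|\ftil(x_0)-f(x_0)|\le u\shat\big\}=G_\delta(u)+O(n^{-2/3}),
\]
where $G_\delta$ is computed from the critical law at the actual scaled mesh $\delta$. The critical law is thus a second-order accurate approximation for every $\beta>1/3$. For $\beta\ge7/9$, which includes univariate regression, the usual interval has coverage error $O(n^{-2/3})$. This is the order that undersmoothed second-order kernel intervals reach with a bandwidth optimized for coverage \citep{CCF}. Centering the component adds a positive term of order $n^{-1/3}$. We compute this term and remove it with a factor $1-vN/n$, where $v$ depends only on the confidence level.

The proof uses no strong approximation. Theorem~\ref{thm-exact} turns the law of the fit into a convergent series in the densities of sample means, to which classical expansions apply. Very short blocks produce large terms in this series, and the main step is to show that their leading part cancels exactly.

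Section~\ref{sec-exact} states the exact results and Section~\ref{sec-inference} the results on inference. Section~\ref{sec-examples} gives examples and Section~\ref{sec-discussion} lists open questions. The proofs are in Appendices~\ref{app-exact} and~\ref{app-coverage}, with technical lemmas in Appendix~\ref{app-lemmas}.

\subsection{Notation}
$\Ai$ and $\Bi$ are the Airy functions and $\zeta$ is the Riemann zeta function. A \emph{block} is a maximal set of consecutive indices on which an isotonic fit is constant. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. A sequence is \emph{negligible} if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is.

\section{Exact distributions under the fixed lattice design}\label{sec-exact}
\begin{assumption}\label{as-design}
The design is the full lattice $\prod_{j=1}^d\{1/n_j,2/n_j,\dots,1\}$, with $d\ge1$, $n_j\ge2$ and $n=\prod_jn_j$. We write $m=n_1$.
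\end{assumption}

By Lemma~3.1 of \citet{GS}, $\ftil$ is the isotonic regression of the $m$ strip means, obtained by averaging the responses at each level of the first covariate, and $\fhat_1=\ftil-n^{-1}\sum_iY_i$. The strip means have the form
\begin{equation}\label{seq}
y_k=\mu_k+\xi_k,\qquad k=1,\dots,m,
\end{equation}
where $\mu_k=f(k/m)$ and the $\xi_k$ are i.i.d.\ averages of $n/m$ errors.

\subsection{The finite-sample distribution}
Let $q_j$ be the density of the mean of $j$ of the $\xi_k$, and let $\mubar_I$ be the mean of $\mu_k$ over an interval $I$ of indices. For $\lambda\ge0$, define by induction on $|I|$
\begin{equation}\label{rec}
\begin{split}
W_\lambda(I;t)={}&\frac{q_{|I|}(t-\lambda\mubar_I)}{|I|}\\
&-\sum_{I=I'\cup I''}(\mubar_{I''}-\mubar_{I'})\int_0^\lambda
W_s\big(I';t-(\lambda-s)\mubar_I\big)\,W_s\big(I'';t-(\lambda-s)\mubar_I\big)\,ds .
\end{split}
\end{equation}
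The sum runs over the $|I|-1$ splits of $I$ into a left part $I'$ and a right part $I''$.

\begin{theorem}\label{thm-exact}
In \eqref{seq}, let $\mu\in\R^m$ be arbitrary and let the $\xi_k$ be i.i.d.\ with a bounded density. For every partition of $\{1,\dots,m\}$ into consecutive intervals $I_1,\dots,I_r$, the isotonic regression of $(y_k)$ satisfies
\[
\P\{\text{the blocks are }I_1,\dots,I_r,\text{ with values in }dt_1,\dots,dt_r\}
=\ind\{t_1<\dots<t_r\}\prod_{j=1}^rW_1(I_j;t_j)\,dt_j .
\]
\end{theorem}

For constant $\mu$ only the first term of \eqref{rec} remains, and the theorem reduces to Sparre Andersen's.

\subsection{The limiting distribution for $\beta=1/3$}\label{sec-critical}
Fix a mesh $\delta>0$ and let
\begin{equation}\label{critical}
y_k=k\delta+Z_k/\sqrt{2\delta},\qquad k\in\Z,
\end{equation}
with independent standard normal $Z_k$. Call the points of $\delta(\Z+\frac12)$ \emph{knots}. The cumulative sum diagram $Q$ is defined on knots by $Q(b)-Q(a)=\delta\sum_{a<k\delta<b}y_k$. Let $[\ahat,\bhat]$ be the linear piece of its greatest convex minorant that contains $0$. Let $T$ be the slope of this piece and $\lhat=\bhat-\ahat$ its length. The critical limit $\mathbb G_\alpha$ of \citet{Ren} is the isotonic fit at $k=0$ to $(\alpha k+\sigma Z_k)_{k\in\Z}$, so
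\[
\mathbb G_\alpha\stackrel d=(2\sigma^2\alpha)^{1/3}\,T\qquad\text{with }\delta=\{\alpha^2/(2\sigma^2)\}^{1/3}.
\]

The operator $e^{-\delta(-\partial_x^2+x)}$ on the real line has kernel
\[
P(x,y)=\frac1{\sqrt{4\pi\delta}}\exp\Big\{-\frac{(x-y)^2}{4\delta}-\frac{\delta(x+y)}2+\frac{\delta^3}{12}\Big\}.
\]
Let $K$ be the integral operator with this kernel on $[0,\infty)$. It is positive and trace class on $L^2$. Its norm is at most $e^{\delta^3/12}$, both on $L^2$ and on bounded continuous functions. Put
\begin{equation}\label{det}
D(s)=\det(I-e^{-\delta s}K),\qquad k_j=2j\delta^2\tr K^j .
\end{equation}
Then $\sum_{j\ge1}k_je^{-j\delta s}=-2(\log D)''(s)$ for $\Re s>\delta^2/12$. For the same $s$, define
\begin{equation}\label{Lambda}
\Lambda(s)=\pi\Bi(s)-\big[(I-e^{-\delta s}K)^{-1}\phi_s\big](0),\qquad
\phi_s(x)=\pi e^{-\delta s}\int_{-\infty}^0P(x,y)\Bi(s+y)\,dy .
\end{equation}

\begin{theorem}\label{thm-critical}
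For every $\delta>0$ there is a continuous $g_\delta\ge0$ with $\int_\R e^{s\theta}g_\delta(\theta)\,d\theta=\Lambda(s)$ for $\Re s>\delta^2/12$, and the following hold.
\begin{enumerate}
\item[(i)] For knots $a<0<b$,
\begin{equation}\label{joint}
\P\{T\in dt,\ \ahat=a,\ \bhat=b\}=g_\delta(t-a)\,k_{(b-a)/\delta}\,g_\delta(b-t)\,dt .
\end{equation}
Moreover $\P\{T\le t\}=\sum_ag_\delta(t-a)g_\delta(a-t)$, where the sum is over positive knots.
\item[(ii)] The transform satisfies
\begin{equation}\label{stark}
\Lambda''(s)=\{s-2(\log D)''(s)\}\Lambda(s),
\end{equation}
and $\Lambda(s)\sim\pi\Bi(s)$ as $s\to+\infty$. Up to a constant factor, $\Lambda$ is the only solution in this half-plane that is bounded, together with its derivative, on a vertical line.
\item[(iii)] Let $\tau=\delta^3$ and $U(\tau,x)=-2\partial_x^2\log\det(I-e^{-x}K)$. For $x>\tau/12$, $U$ solves the cylindrical KdV equation
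\[
U_\tau+\frac U{2\tau}+\frac1{12}U_{xxx}-\frac12UU_x=0,
\]
and $\sqrt\tau\,U(\tau,x)\to\sum_{j\ge1}(\pi j)^{-1/2}e^{-jx}$ as $\tau\downarrow0$, for each $x>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem-brownian}
We use $\delta=0$ for the continuous diagram $Q(s)=B(s)/\sqrt2+s^2/2$, where $B$ is a two-sided Brownian motion. Theorem~4.1 of \citet{G89}, in the form of Theorems~2.1 and~2.2 of \citet{G11}, shows after rescaling that $(T,\ahat,\bhat)$ then has density $g(t-a)k(b-a)g(b-t)$ on $a<0<b$. Here $g$ and $k$ are positive and
\[
\int_\R e^{s\theta}g(\theta)\,d\theta=\frac1{\Ai(s)},\qquad\int_0^\infty e^{-s\ell}k(\ell)\,d\ell=-2(\log\Ai)''(s).
\]
The function $1/\Ai$ solves \eqref{stark} with $D=\Ai$. Thus the product form, the formula for the block weights and the differential equation all persist on a lattice, while \eqref{Lambda} replaces the reciprocal $1/\Ai$.
\end{remark}

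\begin{remark}
One has $P(x,y)=\int_\R e^{\delta r}\Ai(x+r)\Ai(y+r)\,dr$ \citep{Okounkov}. Commuting the two factors of this representation inside the determinant gives $D(s)=\E\prod_i(1-e^{\delta(\mathfrak a_i-s)})$, where $(\mathfrak a_i)$ is the Airy point process.
\end{remark}

\section{Statistical inference}\label{sec-inference}
We now let $n\to\infty$ under the following conditions.

\begin{assumption}\label{as-signal}
We have $m=n^\beta$ for a fixed $\beta\in(1/3,1]$, and $x_0\in(0,1)$ is a fixed level of every design. Up to an additive constant, $f$ does not depend on $n$. It is infinitely differentiable near $x_0$, with $\alpha:=f'(x_0)>0$.
\end{assumption}

\begin{assumption}\label{as-error}
The error law is fixed and has finite moments of all orders. Its characteristic function is $O(|t|^{-c})$ for some $c>0$. If $\beta=1$, it also has a bounded density with bounded derivatives of all orders.
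\end{assumption}

\begin{assumption}\label{as-sigma}
The estimator $\shat$ uses only observations with $|x_{i,1}-x_0|>1/4$. It satisfies $\E(\shat-\sigma)=O(n^{-2/3})$ and $\E(\shat-\sigma)^2=O(n^{-1})$.
\end{assumption}

Assumption~\ref{as-sigma} allows $\shat=\sigma$. For $d\ge2$ it also holds if $\shat^2$ is the average of $(Y_{11}-Y_{12}-Y_{21}+Y_{22})^2/4$ over a maximal family of disjoint $2\times2$ squares in the permitted region. For $d=1$ one may average $(Y_{i+1}-Y_i)^2/2$ over disjoint pairs there. In both cases $\shat^2$ has bias and variance $O(1/n)$, which is enough.

\subsection{Coverage accuracy}
Define the local window width and the scaled mesh by
\[
h=\Big(\frac{2\sigma^2}{n\alpha^2}\Big)^{1/3},\qquad\delta=\frac1{mh}.
\]
Thus $h\asymp n^{-1/3}$ and $\delta^{3/2}\asymp n^{-(3\beta-1)/2}$. Let $\Gamma$ be the set of nonnegative integer combinations of $1/3$, $(3\beta-1)/6$ and $1-\beta$. These are the exponents of $h$, $\sqrt\delta$ and $h^2/\delta$.

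Let $G_\delta(u)=\P\{(2\lhat)^{1/2}|T|\le u\}$ under the law \eqref{joint}. Let $G_0(u)$ be the same probability in the Brownian case. It is the distribution function of the absolute value of the pivot of \citet{DHZ} and \citet{Ren}. With $g$ and $k$ as in Remark~\ref{rem-brownian} and $\vartheta=u/\sqrt{2\ell}$, set
\begin{align*}
C_u&=\frac12\int_0^\infty k(\ell)\big\{g(\vartheta)g(\ell-\vartheta)-g(\ell+\vartheta)g(-\vartheta)\big\}\,d\ell,\\
C_u'&=u\int_0^\infty\sqrt{2\ell}\,k(\ell)\int_\vartheta^{\vartheta+\ell}g(s)g(\ell-s)\,ds\,d\ell .
\end{align*}

\begin{theorem}\label{thm-coverage}
Suppose that Assumptions~\ref{as-design}--\ref{as-sigma} hold.
\begin{enumerate}
\item[(i)] For every $A$, the distribution functions of $\sqrt N(\ftil-f)(x_0)/\sigma$ and $\sqrt N(\fhat_1-f_1^*)(x_0)/\sigma$ each have an expansion
\[
\sum_{\gamma\in\Gamma,\ \gamma<A}c_\gamma(u)n^{-\gamma}+O(n^{-A})
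\]
with smooth coefficients, uniformly for $u$ in compact subsets of $\R\setminus\{0\}$.
\item[(ii)] For fixed $u>0$,
\[
\P\big\{\sqrt N|\ftil(x_0)-f(x_0)|\le u\shat\big\}=G_\delta(u)+O(n^{-2/3}),\qquad G_\delta(u)=G_0(u)+O(\delta^{3/2}).
\]
\item[(iii)] For fixed $u>0$ and $v\in\R$, the constants $C_u$ and $C_u'$ are positive and
\[
\P\Big\{\sqrt N|\fhat_1(x_0)-f_1^*(x_0)|\le u\shat\Big(1-\frac{vN}n\Big)\Big\}
=G_0(u)+(C_u-vC_u')h+O(n^{-2/3}+\delta^{3/2}).
\]
\end{enumerate}
\end{theorem}

Taking $v=0$ and $v=C_u/C_u'$ in (iii) gives the following.

\begin{corollary}\label{cor}
Under the same assumptions, fix $u>0$ and take $G_0(u)$ as the nominal level. If $\beta>5/9$, the coverage of $f_1^*(x_0)$ by the interval $\fhat_1(x_0)\pm u\shat/\sqrt N$ of \citet{Ren} exceeds the nominal level by $\{C_u+o(1)\}h$. For every $\beta>1/3$, the interval
\begin{equation}\label{corrected}
\fhat_1(x_0)\pm\frac{u\shat}{\sqrt N}\Big(1-\frac{C_u}{C_u'}\,\frac Nn\Big)
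\end{equation}
has coverage error $O(n^{-2/3}+n^{-(3\beta-1)/2})$.
\end{corollary}

\begin{remark}
The factor in \eqref{corrected} is a finite population correction. The centered estimator is a mean of $N$ observations minus the mean of all $n$. For a fixed block the factor would be $(1-N/n)^{1/2}\approx1-N/(2n)$. Selecting the block from the data replaces $1/2$ by $C_u/C_u'$.
\end{remark}

\section{Examples}\label{sec-examples}
For $I=\{1,2\}$, with $\Delta=\mu_2-\mu_1$ and $y=t-\mubar_I$, the recursion gives
\[
W_1(I;t)=\tfrac12q_2(y)-\Delta\int_0^1q_1(y+s\Delta/2)\,q_1(y-s\Delta/2)\,ds .
\]
In the critical model the first two block weights are
\[
k_1=\sqrt{\delta/\pi}\,e^{\delta^3/12},\qquad k_2=\sqrt{2\delta/\pi}\,e^{2\delta^3/3}\,\P\{Z_0>\delta^{3/2}\}.
\]
Each further weight requires one more integration in \eqref{kappa} below.

For $d=1$, Theorem~\ref{thm-coverage}(ii) gives coverage error $O(n^{-2/3})$ for the interval of \citet{DHZ}. On an $n^{2/3}\times n^{1/3}$ lattice, the interval for the centered first component has error of exact order $n^{-1/3}$, and \eqref{corrected} reduces it to $O(n^{-1/2})$. On a square lattice our bound is $O(n^{-1/4})$. In that case $G_\delta$ still gives the coverage of $f(x_0)$ to within $O(n^{-2/3})$.

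\section{Discussion}\label{sec-discussion}
We have found the law of the LSE on a lattice in finite samples and in the critical limit, and used it to quantify the accuracy of block-size intervals. Some questions remain.

First, the $O(n^{-2/3})$ terms are upper bounds. We have not shown that their coefficients are nonzero, and we have not evaluated $C_u/C_u'$ numerically. Second, Assumption~\ref{as-sigma} excludes the residual variance of the full fit, and Assumption~\ref{as-error} excludes discrete errors. Third, likelihood ratio intervals also depend on the two one-sided fits at $x_0$. Theorem~\ref{thm-exact} describes those fits, but our expansion does not cover them.

\appendix

\section{Proof of Theorems \ref{thm-exact} and \ref{thm-critical}}\label{app-exact}
\subsection{Proof of Theorem \ref{thm-exact}}
For a split $c=(I',I'')$ of $I$, let $\Delta_c=\mubar_{I''}-\mubar_{I'}$, and let $d_c$ be the mean of $\xi$ on $I'$ minus its mean on $I''$. Call $I$ a \emph{face at $\lambda$} if $d_c>\lambda\Delta_c$ for every $c$. This says that the cumulative sums of $\lambda\mu+\xi$ over $I$ lie strictly above their chord.

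By the convex minorant characterization, almost surely the blocks are $I_1,\dots,I_r$ if and only if each $I_j$ is a face at $1$ and the block means increase. Disjoint intervals are independent. It therefore suffices to show that $W_\lambda(I;t)$ is the density at $t$ of the mean of $\lambda\mu+\xi$ over $I$, on the event that $I$ is a face at $\lambda$. We compute this density by integrating over the hyperplane on which $\xi$ has mean $y=t-\lambda\mubar_I$, and we use induction on $|I|$.

Cyclic shifts preserve the hyperplane and the joint density. For almost every point, exactly one shift is a face at $0$, namely the one that starts at the minimum of the centered partial sums. The event that $I$ is a face at $0$ thus contributes $q_{|I|}(y)/|I|$.

The $d_c$ are linear coordinates on the hyperplane. Hence the times $s_c=d_c/\Delta_c$, for $\Delta_c\ne0$, are almost everywhere distinct. The indicator that $I$ is a face can change only at these times. At time $s_c$ the split point lies on the chord, so the remaining inequalities hold exactly when $I'$ and $I''$ are both faces. Almost everywhere, therefore,
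\[
\ind\{I\text{ face at }\lambda\}=\ind\{I\text{ face at }0\}-\sum_{c:\Delta_c\ne0}\sgn(\Delta_c)\,\ind\{0<s_c<\lambda,\ I'\text{ and }I''\text{ faces at }s_c\}.
\]
In the term indexed by $c$, change variables from the two means of $\xi$ on $I'$ and $I''$ to $(y,s_c)$. The Jacobian is $|\Delta_c|$. When $s_c=s$, the means of $s\mu+\xi$ on $I'$ and $I''$ both equal $y+s\mubar_I=t-(\lambda-s)\mubar_I$. Integrating out the centered parts of $\xi$ on $I'$ and $I''$ gives \eqref{rec}.\qed

\subsection{Proof of Theorem \ref{thm-critical}}
Fix $t$ and follow the walk $2\{Q(a)-ta\}$ along the knots, using $\theta=a-t$ as time. Its step from $\theta$ to $\theta+\delta$ is normal with mean $(\theta+\delta)^2-\theta^2$ and variance $2\delta$. Completing the square shows that the transition density is
\begin{equation}\label{tilt}
P(x,y)\,e_{\theta+\delta}(y)/e_\theta(x),\qquad\text{where }e_\theta(x)=e^{\theta x-\theta^3/3}.
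\end{equation}
Let $H(\theta,x)$ be the probability that the walk started from $x\ge0$ at time $\theta$ is positive at all later steps. Put $H(\theta)=H(\theta,0)$ and $g_\delta(\theta)=e^{-\theta^3/3}H(\theta)$.

\medskip\noindent\emph{Part (i).}
Let $b-a=j\delta$. The increment of the walk over $[a,b]$ is $2j\delta$ times the difference between the block mean and $t$. By \eqref{tilt}, the density at $t$ of the block mean, on the event that $[a,b]$ is a face, is
\begin{equation}\label{gaussface}
2j\delta\,K^j(0,0)\,e^{(a-t)^3/3-(b-t)^3/3}.
\end{equation}
Split the cyclic integral for $\tr K^j$ according to its smallest variable $s$. Since $P(x+s,y+s)=e^{-\delta s}P(x,y)$,
\[
\tr K^j=j\int_0^\infty e^{-j\delta s}K^j(0,0)\,ds=K^j(0,0)/\delta .
\]
So $2j\delta K^j(0,0)=k_j$, and in particular $k_j\le Cje^{j\delta^3/12}$.

A face with slope $t$ is a piece of the minorant exactly when the diagram stays above its line to the left of $a$ and to the right of $b$. These events are independent of each other and of the face. Their probabilities are $H(t-a)$ and $H(b-t)$. Multiplying by \eqref{gaussface} gives \eqref{joint}. Similarly, $Q(s)-ts$ is minimized at the knot $a$ with probability $H(t-a)H(a-t)=g_\delta(t-a)g_\delta(a-t)$. Almost surely $T\le t$ if and only if this minimizer is positive.

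\medskip\noindent\emph{The Laplace transform.}
Let $w(\theta,x)=e_\theta(x)H(\theta,x)$. By \eqref{tilt}, $w(\theta,\cdot)=Kw(\theta+\delta,\cdot)$. For $-\delta\le\theta<0$ we have $w\le e^{\delta^3/3}$. Iteration gives
\[
\sup_{x\ge0}w(\theta,x)\le Ce^{\delta^2|\theta|/12},\qquad\theta<0 .
\]
For $\theta\ge0$, comparison with a Brownian motion of variance $2$ and drift $2\theta$ gives $0\le1-H(\theta,x)\le e^{-2\theta x}$. Hence $w_s(x)=\int e^{s\theta}w(\theta,x)\,d\theta$ converges for $\Re s>\delta^2/12$. It satisfies $w_s=e^{-\delta s}Kw_s$, and it differs from $\int_0^\infty e_\theta(s+x)\,d\theta$ by a bounded continuous function of $x\ge0$.

The function $\pi\Bi(z)$ is the average of $\int e_\theta(z)\,d\theta$ over the two contours that run from $\infty e^{\pm2\pi i/3}$ to $0$ and then to $+\infty$. On the complex rays $\Re\theta\le0$. Consequently $\pi\Bi(s+\cdot)-w_s$ is bounded on $[0,\infty)$. Integrate the identity $\int_\R P(x,y)e_\theta(y)\,dy=e_{\theta-\delta}(x)$ against $e^{s\theta}$ over these contours, and shift the contours by $\delta$. This gives
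\[
\Bi(s+x)=e^{-\delta s}\int_\R P(x,y)\Bi(s+y)\,dy .
\]
Therefore $(I-e^{-\delta s}K)\{\pi\Bi(s+\cdot)-w_s\}=\phi_s$. The operator is invertible on bounded continuous functions. Evaluating at $x=0$ shows that $\int e^{s\theta}g_\delta(\theta)\,d\theta=w_s(0)=\Lambda(s)$.

\medskip\noindent\emph{Part (ii).}
$H(a-t)$ is the probability that the smallest slope of a chord from $a$ to a later knot exceeds $t$. Decompose the density of this slope according to the knot that attains it. By \eqref{gaussface},
\[
H'(\theta)=\sum_{j\ge1}k_je^{\theta^3/3-(\theta+j\delta)^3/3}H(\theta+j\delta).
\]
Thus $g_\delta$ is continuously differentiable and $g_\delta'+\theta^2g_\delta=\sum_jk_jg_\delta(\cdot+j\delta)$. Taking Laplace transforms gives \eqref{stark}, since the bounds above make the boundary terms vanish. The asymptotic relation follows from $H(\theta)\to1$ as $\theta\to\infty$. By the Riemann--Lebesgue lemma, $\Lambda$ and $\Lambda'$ tend to zero along vertical lines. The Wronskian of $\Lambda$ with any solution that is bounded there together with its derivative is therefore zero.

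\medskip\noindent\emph{Part (iii).}
Multiplying \eqref{critical} by $\sqrt\delta$ gives $\lambda k+Z_k/\sqrt2$, with $\lambda=\delta^{3/2}$. Apply \eqref{rec} with $\mu_k=k$ and $\xi_k=Z_k/\sqrt2$. By \eqref{gaussface}, for $|I|=j$,
\[
W_\lambda(I;y+\lambda\mubar_I)=\kappa_j(\lambda)e^{-jy^2-\lambda^2j^3/12},\qquad\kappa_j(\lambda)=k_j/\sqrt\delta .
\]
Every split has $\mubar_{I''}-\mubar_{I'}=j/2$, and the exponentials in \eqref{gaussface} multiply over adjacent intervals. Differentiating \eqref{rec} in $\lambda$ at fixed $y$ gives
\begin{equation}\label{kappa}
\kappa_j'=\frac{\lambda j^3}6\kappa_j-\frac j2\sum_{i=1}^{j-1}\kappa_i\kappa_{j-i},\qquad\kappa_j(0)=(\pi j)^{-1/2}.
\end{equation}
Now $\tau=\lambda^2$ and $U=\lambda^{-1}\sum_j\kappa_je^{-jx}$. The bound $K^j(0,0)\le(4\pi\delta)^{-1/2}e^{j\tau/12}$ gives $\kappa_j\le je^{j\tau/12}$. We may therefore sum \eqref{kappa} against $e^{-jx}$ for $x>\tau/12$, which yields (iii).\qed

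\section{Proof of Theorem \ref{thm-coverage}}\label{app-coverage}
Number the levels as $x_0+k/m$. Subtract $f(x_0)$ from the strip means and divide by $\alpha h$. The result is
\[
y_k=\mu(k\delta)+\xi_k,\qquad\mu(s)=\frac{f(x_0+hs)-f(x_0)}{\alpha h},\qquad\Var(\delta\xi_k)=\delta/2 .
\]
Define the knots, $Q$, $T$, $\ahat$, $\bhat$ and $\lhat$ from this sequence as in Section~\ref{sec-critical}. Then $N=nh\lhat$, and the two pivots are $(2\lhat)^{1/2}T$ and $(2\lhat)^{1/2}(T-X)$, where $X=h\sum_k\delta\xi_k$. The $j$th cumulant of $X$ is a constant times $h^{2j-3}$, and $\Var X=h/2$. For $\iota\in\{0,1\}$ put
\[
F_n(z,u,v)=\P\{T-\iota X\le z+\vartheta(\lhat)\},\qquad\vartheta(\ell)=u(1-v\ell)/\sqrt{2\ell}.
\]
All estimates below are uniform for $(z,u,v)$ in compact subsets of $\{u\ne0\}$.

We use two companion models with the same $h$ and $\delta$. The \emph{reflected model} observes $-y_{-k}$, which changes the signs of $f''(x_0)$ and $\E\veps_1^3$. The \emph{Gaussian linear model} has $\mu(s)=s$ and normal errors. Their versions of $F_n$ are $F_n^{\rm r}$ and $F_n^{\rm G}$.

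\begin{proposition}\label{prop-master}
Under Assumptions~\ref{as-design}--\ref{as-error}, there are smooth functions $c_\gamma(z,u,v)$ such that $F_n=\sum_{\gamma\in\Gamma,\gamma<A}c_\gamma n^{-\gamma}+O(n^{-A})$ for every $A$. In addition:
\begin{enumerate}
\item[(a)] $c_0$ is the probability of $\{T\le z+\vartheta(\lhat)\}$ in the Brownian model.
\item[(b)] $F_n+F_n^{\rm r}-2F_n^{\rm G}=O(h^2)$.
\item[(c)] Every term after the first in the expansion of $F_n^{\rm G}$ is $O(\delta^{3/2}+\iota h)$.
\end{enumerate}
\end{proposition}

We prove the proposition in Sections~\ref{sec-local}--\ref{sec-remove}. Fix a large $A$ and a truncation level $R\asymp\sqrt{\log n}$. For this choice, $e^{-cR^3}$ is negligible and $e^{CR^{3/2}}=n^{o(1)}$. Call a quantity \emph{expandable} if it equals
\begin{equation}\label{expandable}
\sum_{\gamma\in\Gamma,\ \gamma<A}c_\gamma(R;z,u,v)\,n^{-\gamma}+O(n^{1-A}),
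\end{equation}
where the coefficients depend on $n$ only through $R$, and they and each of their derivatives in $(z,u,v)$ are $O(e^{CR^{3/2}})$.

\subsection{Localizing the estimator}\label{sec-local}
We first write the block means of the signal as smooth functions of the endpoints. Take a Taylor polynomial of $\mu$ at $0$ of high degree. Let $\nu_0$ be the polynomial whose moving average over windows of length $\delta$ is this Taylor polynomial. It is a polynomial in $(s,h,\delta^2)$, and
\begin{equation}\label{nu}
\nu_0(s)=s+\frac{hf''(x_0)}{2\alpha}\Big(s^2-\frac{\delta^2}{12}\Big)+h^2\cdot(\text{a polynomial}).
\end{equation}
Between each pair of neighboring knots in $[-4R,4R]$, add a smooth bump that makes the average equal to $\mu(k\delta)$ exactly. Call the result $\nu$. If the degree is high enough, $\nu-\nu_0$ and any prescribed number of its derivatives are $O(n^{-A})$. Also $\nu'=1+o(1)$. For real $a\le b$ put
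\[
\mubar(a,b)=\int_0^1\nu\big(a+s(b-a)\big)\,ds .
\]
For knots $a<b$, this is the mean of the signal between them.

Let $V(t)$ be the knot that minimizes $Q(s)-ts$, and define
\begin{align*}
H^-(a)&=\P\{Q(s)+Rs>Q(a)+Ra\text{ for all knots }s<a\},\\
H^+(b)&=\P\{Q(s)-Rs>Q(b)-Rb\text{ for all knots }s>b\}.
\end{align*}
By Lemma~\ref{lem-local}(b), there is an absolute constant $\varrho\ge1$ such that each of the events $|V(\pm R)\mp R|\le\varrho$ has probability at least $1/2$ for large $n$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\varrho,\varrho]$ and vanishes outside $[-2\varrho,2\varrho]$. Let $\rho$ be the polynomial of Lemma~\ref{lem-leaf}, whose coefficients are $O(\sqrt\delta)$, and let $\Theta(y)=\int_0^y\rho$. Set
\[
\psi^-(a)=\frac{\chi(a+R)\,e^{-\Theta(-R-\nu(a))}}{H^-(a)},\qquad
\psi^+(b)=\frac{\chi(b-R)\,e^{\Theta(R-\nu(b))}}{H^+(b)},
\]
\[
\mathcal Z(\Phi)=\delta\,\E\big[\psi^-(V(-R))\,\psi^+(V(R))\,\Phi\big].
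\]
Let $\P^w$ be the probability measure with $\E^w\Phi=\mathcal Z(\Phi)/\mathcal Z(1)$.

Divide the indices into three zones at $k\delta=\pm R/2$. Apply Lemma~\ref{lem-local}(a) at $t=\pm R$ and $t=\pm R/8$. Outside a negligible event, $V(-R)$ and $V(R)$ agree with the minimizers computed from the left and right zones alone. Also $-R/4<V(-R/8)<0<V(R/8)<R/4$. These two knots are vertices of both the full minorant and the minorant of the middle zone. So $|T|\le R/8$, and $(T,\lhat)$ agrees with its version computed from the middle zone.

Lemma~\ref{lem-survive} gives $\psi^\pm\le Cn^2$ and $\E\psi^\pm(V(\pm R))\ge c\delta^{-1/2}$. The zones are independent, so
\begin{equation}\label{Zlower}
\mathcal Z(1)\ge c .
\end{equation}
Moreover, up to a negligible error in total variation, the middle zone keeps its original law under $\P^w$ and remains independent of the other two zones.

Let $S$ be the sum of $\delta\xi_k$ between $V(-R)$ and $V(R)$, and put
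\[
F^w(z,u,v)=\P^w\{T-\iota hS\le z+\vartheta(\lhat)\}.
\]
When $\iota=0$, we have shown that $F^w-F_n$ is negligible.

\subsection{A series for the localized distribution}
Let $V(-R)=a_0<\dots<a_r=V(R)$ be the successive vertices of the minorant, with slopes $t_1<\dots<t_r$. Then $S=\sum_j(a_j-a_{j-1})\{t_j-\mubar(a_{j-1},a_j)\}$, so $|S|\le CR^2$ under $\P^w$. Let $\Phi$ be a bounded function of these vertices and slopes. The parts of the diagram outside $[a_0,a_r]$ contribute the factor $H^-(a_0)H^+(a_r)$, which cancels the denominators of $\psi^\pm$. As in Theorem~\ref{thm-exact},
\begin{equation}\label{Zfaces}
\begin{split}
\mathcal Z(\Phi)=\delta\sum_r\sum_{a_0<\dots<a_r}&\chi(a_0+R)\chi(a_r-R)\,e^{\Theta(R-\nu(a_r))-\Theta(-R-\nu(a_0))}\\
&\times\int_{-R<t_1<\dots<t_r<R}\Phi\prod_{j=1}^rW_1(a_{j-1},a_j;t_j)\,dt .
\end{split}
\end{equation}
Here $W_\lambda(a,b;t)$ refers to the indices between the knots $a$ and $b$.

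Put $\omega(j\delta,y)=q_j(y)/j$ for $j\ge1$, and extend this to length zero by $\omega(0,y)=\rho(y)$. Take $L$ consecutive intervals, called \emph{leaves}, that start at $a_0$ and have lengths $\ell_1,\dots,\ell_L\in\delta\Z_{\ge0}$. A \emph{history} is a sequence of $L-r$ mergers of two adjacent intervals, carried out at times $0<\lambda_1<\dots<\lambda_{L-r}<1$. It leaves $r$ faces, the last ending at $a_r$, and these receive slopes $t_1<\dots<t_r$. For the $l$th merger, let $\Delta_l$ be $\mubar$ of the right interval minus $\mubar$ of the left one. For leaf $i$, let
\[
\eta_i=(\text{slope of its face})-\int_0^1\mubar(\text{interval containing leaf $i$ at time }\lambda)\,d\lambda .
\]

\begin{lemma}\label{lem-series}
If $\Phi$ is evaluated on the faces of positive length, then
\begin{equation}\label{series}
\begin{split}
\mathcal Z(\Phi)=\sum_{1\le r\le L}(-1)^{L-r}\,\delta\sum_{a_0}\sum_{\ell_1,\dots,\ell_L}\ \sum_{\rm histories}&\chi(a_0+R)\chi(a_r-R)\\
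&\times\iint\Phi\prod_{l=1}^{L-r}\Delta_l\prod_{i=1}^L\omega(\ell_i,\eta_i)\,d\lambda\,dt,
\end{split}
\end{equation}
where the ordered slopes range over $(-R,R)$. The series converges absolutely.
\end{lemma}

\begin{proof}
In a nonzero term all endpoints lie in $[-2R,2R]$, $\sum_i\ell_i\le3R$ and $|\eta_i|\le4R$. At each stage of a history, the differences of $\mubar$ between adjacent intervals are nonnegative, and their sum telescopes to at most $5R$. Hence
\begin{equation}\label{histories}
\sum_{\rm histories}\ \prod_l\Delta_l\le(5R)^{L-r}.
\end{equation}
The times and slopes have volume $(2R)^r/\{r!(L-r)!\}$. Lemma~\ref{lem-leaf} gives $\sum_{\ell\le4R}\sup_{|y|\le4R}|\omega(\ell,y)|\le C\sqrt R$. This proves absolute convergence.

Let $W^\sharp_\lambda(a,b;t)$, for knots $a\le b$, be the corresponding series for a single face, with time running up to $\lambda$. Splitting at the last merger shows that $W^\sharp$ satisfies \eqref{rec}, with first term $\omega(b-a,t-\lambda\mubar(a,b))$ and with splits at all knots $c\in[a,b]$. In particular $W^\sharp_\lambda(a,a;t)=\rho(t-\lambda\nu(a))$. We claim that for $a<b$,
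\begin{equation}\label{gauge}
W^\sharp_\lambda(a,b;t)=W_\lambda(a,b;t)\exp\big\{\Theta(t-\lambda\nu(b))-\Theta(t-\lambda\nu(a))\big\}.
\end{equation}
Write $\mubar=\mubar(a,b)$. Along a line $t=y+\lambda\mubar$, the recursion reads
\begin{align*}
\frac d{d\lambda}W^\sharp_\lambda(a,b)={}&-\sum_{a<c<b}\{\mubar(c,b)-\mubar(a,c)\}W_\lambda^\sharp(a,c)W_\lambda^\sharp(c,b)\\
&-\big\{(\mubar-\nu(a))\rho(t-\lambda\nu(a))+(\nu(b)-\mubar)\rho(t-\lambda\nu(b))\big\}W_\lambda^\sharp(a,b).
\end{align*}
The right side of \eqref{gauge} solves this equation. Indeed, the exponentials multiply over adjacent intervals, and the derivative of the exponent gives the second line. Both sides of \eqref{gauge} agree at $\lambda=0$, and the equation is linear once shorter intervals are known. Induction on $b-a$ proves \eqref{gauge}.

The histories of different faces interleave freely, so the right side of \eqref{series} is a sum of products of $W_1^\sharp$. Faces of length zero at a vertex $a_j$, with slopes between those of its two neighboring positive faces, sum to
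\[
\exp\int_{t_j}^{t_{j+1}}\rho(t-\nu(a_j))\,dt=\exp\big\{\Theta(t_{j+1}-\nu(a_j))-\Theta(t_j-\nu(a_j))\big\}.
\]
At the first and last vertex, the missing slope is $-R$ or $R$. These factors cancel those in \eqref{gauge}, except for $e^{\Theta(R-\nu(a_r))-\Theta(-R-\nu(a_0))}$. What remains is \eqref{Zfaces}.
\end{proof}

The value given to $\omega(0,y)$ thus affects only the boundary weights. Lemma~\ref{lem-leaf} chooses it to cancel the leading error from short leaves, which has order $\sqrt\delta$.

\subsection{Expansion of the series}\label{sec-expand}
Let $\tau=T-\iota hS$. Take a smooth cutoff $\chi_0$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Inserting $\chi_0(\tau/R)$ changes expectations under $\P^w$ negligibly. We expand \eqref{series} for
\[
\Phi=\chi_0(\tau/R)\ind\{\tau\le z+\vartheta(\lhat)\}\qquad\text{and}\qquad\Phi=\chi_0(\tau/R)S^i,\quad i\ge0\text{ fixed}.
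\]
By \eqref{leafapprox} and the bounds in the proof of Lemma~\ref{lem-series}, replacing every $\omega$ by $\sum_pD_pE_p$ costs $n^{-A+o(1)}$. We regard the $D_p$ as measures for the lengths, and the smooth functions $E_p(\ell_i,\eta_i)$ as part of the integrand.

\medskip\noindent\emph{Smoothness.}
Fix $L$, $r$, a history, and the index $j$ of the face that contains $0$. Use its left endpoint $\ahat$ as a variable in place of $a_0$. Every $\Delta_l$ and $\eta_i$ is a smooth function of the real variables $\ahat,\ell_1,\dots,\ell_L$ and the slopes.

Map the slopes in $(-R,t_j)$ and $(t_j,R)$ affinely to fixed simplices. Then $\tau$ is affine in $t_j$ with derivative $1+O(hR)$, and we integrate over $\tau$ in place of $t_j$. The indicator in $\Phi$ becomes the upper limit $z+\vartheta(\lhat)$ of this integral. The integral is smooth in its upper limit, and constant on each side of $[-R/2,R/2]$. So $\vartheta$ matters only for $\lhat\ge cR^{-2}$, where its derivatives are bounded by powers of $R$. After integration over times and slopes, the integrand is therefore smooth in $\ahat$, in $(z,u,v)$, and in $(\ell_1,\dots,\ell_L)\in[0,\infty)^L$.

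\medskip\noindent\emph{A bound that survives differentiation.}
Differentiate a fixed number $J$ of times in these variables, or in the parameters $h$ and $\delta^2$ of $\nu_0$ and $\tau$. The product rule gives at most $(CL)^J$ terms. In each, at most $J$ factors are changed, and each changed factor is bounded by a power of $LR$. In \eqref{histories}, a stage whose $\Delta_l$ is differentiated contributes at most $(LR)^C$ in place of $5R$. Each remaining leaf contributes $C\sqrt R$, by Lemma~\ref{lem-leaf}(a). Summing over everything gives at most
\begin{equation}\label{bound}
\sum_{1\le r\le L}(LR)^C\frac{(CR^{3/2})^L}{r!\,(L-r)!}\le e^{CR^{3/2}}=n^{o(1)}.
\end{equation}
Since \eqref{histories} holds for every choice of lengths, the bound also holds when a fixed number of the lengths are maximized over rather than integrated.

\medskip\noindent\emph{Three expansions.}
First, $\delta\sum_{\ahat}$ is a midpoint sum over $[-\lhat,0]$. By the Euler--Maclaurin formula, it equals the integral plus a series in $\delta^2$, to any prescribed accuracy. The coefficients are derivatives at $0$ and $-\lhat$, so they are smooth functions of the lengths.

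Second, replace $\nu$ by $\nu_0$ and apply Taylor's formula in $(h,\delta^2)$. The remainders in these two steps are controlled by \eqref{bound}.

Third, write $\sum_pD_pE_p=\Omega+\Omega'$, where $\Omega=E_0\,\ell^{-1/2}d\ell$. Expand the product over the leaves, grouping terms by the first $J$ leaves that carry $\Omega'$:
\[
\prod_{i=1}^L(\Omega+\Omega')_i=\sum_{|\mathcal S|<J}\prod_{i\in\mathcal S}\Omega_i'\prod_{i\notin\mathcal S}\Omega_i
+\sum_{|\mathcal S|=J}\prod_{i\in\mathcal S}\Omega_i'\prod_{\substack{i\notin\mathcal S\\i<\max\mathcal S}}\Omega_i\prod_{i>\max\mathcal S}(\Omega+\Omega')_i .
\]
There are at most $(L+1)^J$ sets $\mathcal S$. Let the factors indexed by $\mathcal S$ act as distributions and the others as measures. By Lemma~\ref{lem-leaf}(b), each factor in $\mathcal S$ uses a bounded number of derivatives and gains $O(h+\delta^{3/2})$. By \eqref{bound}, the second sum contributes $O(n^{-A})$ if $J$ is large. In the first sum, insert the expansions of Lemma~\ref{lem-leaf}(b). The coefficients and remainders are again controlled by \eqref{bound}.

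Thus each $\mathcal Z(\Phi)$ is expandable. By \eqref{Zlower}, the leading coefficient of $\mathcal Z(1)$ is bounded away from zero. Hence $F^w$ and the moments $\E^wS^i$ are expandable. By \eqref{nu} and Lemma~\ref{lem-leaf}(c), their expansions have the following property.
\begin{enumerate}
\item[(P)] Apart from terms whose power of $n$ is $O(h^2)$, the expansion is that of the Gaussian linear model plus $h$ times a part linear in $(f''(x_0),\E\veps_1^3)$. In the Gaussian linear model, every power of $n$ after the first is $O(\delta^{3/2}+\iota h)$. The leading coefficient does not depend on $f$, $\beta$, $\iota$ or the error law.
\end{enumerate}

\subsection{The effect of centering}\label{sec-center}
Let $\iota=1$. We must pass from $hS$ to $X$. Write $X=h(S_{\rm mid}+S_{\rm out})$ and $S=S_{\rm mid}+S_{\rm edge}$, where $S_{\rm mid}$ is the sum of $\delta\xi_k$ over the middle zone. Let $\Xi=T-\vartheta(\lhat)-hS_{\rm mid}$, computed from the middle zone. By Section~\ref{sec-local}, up to negligible errors,
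\[
F_n(z)=F^\circ(z):=\P\{\Xi-hS_{\rm out}\le z\},\qquad F^w(z)=\P\{\Xi-hS_{\rm edge}\le z\}.
\]
Here $S_{\rm edge}$ has its law under $\P^w$ and is independent of the middle zone.

Define $\mathcal K\phi(z)=\E^w\phi(z+hS)$. Up to negligible errors, both $\mathcal KF^\circ(z)$ and $\E F^w(z+X)$ equal
\[
\P\{\Xi-hS_{\rm out}-hS_{\rm edge}-hS_{\rm mid}'\le z\},
\]
where the four terms are independent and $S'_{\rm mid}$ is a copy of $S_{\rm mid}$.

The variable $hS_{\rm out}$ is a sum of order $n$ errors, with variance of order $h$. By \eqref{edgeworth} below, $\|\partial_z^JF^\circ\|_\infty\le Ch^{-J/2}$. Since $|S|\le CR^2$, it follows that
\[
\|(I-\mathcal K)^JF^\circ\|_\infty\le C(\sqrt hR^2)^J .
\]
Now $I=\sum_{j<J}(I-\mathcal K)^j\mathcal K+(I-\mathcal K)^J$. For large $J$, therefore,
\begin{equation}\label{deconv}
F_n(z,u,v)=\E\,\Psi(z+\iota X,u,v)+O(n^{-A}),\qquad\Psi=\sum_{j<J}(I-\mathcal K)^jF^w .
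\end{equation}
The function $\Psi$ is bounded, and $\{|X|>1\}$ is negligible. Insert the expansion of $F^w$ and apply Taylor's formula to its coefficients. The moments of $S$ are expandable, and those of $X$ are polynomials in $h$. So $\Psi$ and $F_n$ are expandable. Property (P) holds for $F_n$, because $\E X=0$ and $\E X^2=h/2$ in every model and the higher moments are $O(h^2)$.

For $\iota=0$, the first identity in \eqref{deconv} holds with $\Psi=F^w$.

\subsection{Removing the localization}\label{sec-remove}
It remains to let $R\to\infty$ in the coefficients. Let $(m_*,n_*)$ be one of the designs. The univariate problem is also defined for all pairs $(m_*^j,n_*^j)$, with the same $\beta$ and $x_0$, and the arguments above apply to them.

Given a large $R$ and $R'\in[R,2R]$, let $n$ be the least power of $n_*$ with $\log n\ge R^2$. The function $F_n$ does not depend on the truncation. Use \eqref{expandable} with $3A+1$ in place of $A$, for both truncations and at the sample sizes $nn_*^j$. For each fixed $j\ge0$,
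\[
\sum_{\gamma<3A+1}\{c_\gamma(R)-c_\gamma(R')\}\,n^{-\gamma}\,(n_*^{-\gamma})^j=O(n^{-3A}).
\]
Inverting a fixed Vandermonde matrix gives $|c_\gamma(R)-c_\gamma(R')|\le Ce^{-2AR^2}$ for $\gamma<A$. Hence $c_\gamma(R)$ converges to a limit $c_\gamma$ at this rate. Its derivatives are $O(e^{CR^{3/2}})$. The interpolation inequality $\|\phi\|_{C^j}^2\le C\|\phi\|_{C^0}\|\phi\|_{C^{2j}}$ shows that they converge too, so $c_\gamma$ is smooth.

For an arbitrary design take $R=\sqrt{\log n}$. Then $F_n=\sum_{\gamma<A}c_\gamma n^{-\gamma}+O(n^{1-A})$. Since $A$ is arbitrary, this is the expansion in Proposition~\ref{prop-master}. Statements (b) and (c) say that certain coefficients, or combinations of coefficients, vanish. By (P) they vanish for each $R$, and hence in the limit.

Finally, $c_0$ is the same in all models. The proof of Theorem~3.1 of \citet{Ren} shows that, for $1/3<\beta<1$, $(T,\ahat,\bhat)$ converges jointly in law to its Brownian version. That version has a density, so (a) follows.\qed

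\subsection{Completion of the proof}
Part (i) of Theorem~\ref{thm-coverage} is Proposition~\ref{prop-master} with $z=v=0$.

Suppose first that $\shat=\sigma$. Up to negligible terms, the coverage is $F_n(0,u,vh)-F_n(0,-u,vh)$. It is the same in the reflected model. By Proposition~\ref{prop-master}(b), it therefore equals the coverage in the Gaussian linear model up to $O(h^2)$. By Lemma~\ref{lem-local}(a), the law of $(T,\lhat)$ in that model differs negligibly from its law under \eqref{critical}. With Proposition~\ref{prop-master}(a) and (c), this proves (ii).

For (iii), write $F^{{\rm G},\iota}_n$ to show the dependence on $\iota$. With normal errors, $X$ is independent of the centered errors, and hence of $(T-X,\lhat)$. So $F_n^{{\rm G},0}(z)=\E F_n^{{\rm G},1}(z-X)$. Inserting the expansions and using $\Var X=h/2$ gives
\[
F_n^{{\rm G},1}=c_0-\tfrac h4\,\partial_z^2c_0+O(h^2+\delta^{3/2}).
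\]
By Remark~\ref{rem-brownian}, the Brownian pair $(T,\lhat)$ has density
\[
\varpi(t,\ell)=k(\ell)\int_t^{t+\ell}g(s)g(\ell-s)\,ds,
\]
which is even in $t$. Put
\[
\mathcal G(z,v)=c_0(z,u,v)-c_0(z,-u,v)=\int_0^\infty\!\int_{z-\vartheta(\ell)}^{z+\vartheta(\ell)}\varpi(t,\ell)\,dt\,d\ell .
\]
The function $g$ is bounded, and $k$ is integrable with an exponential tail. We may thus differentiate under the integral, and we obtain $\partial_z^2\mathcal G(0,0)=-4C_u$ and $\partial_v\mathcal G(0,0)=-C_u'$. This gives the formula in (iii).

Clearly $C_u'>0$. The function $g$ is log-concave \citep{BW14}. It is real analytic and is not an exponential, so it is strictly log-concave. Hence $g(s)g(\ell-s)$ decreases strictly in $|s-\ell/2|$. Comparing $s=\vartheta$ with $s=\ell+\vartheta$ shows that $C_u>0$.

For a general $\shat$, condition on the errors with $|x_{i,1}-x_0|>1/4$. They are independent of the middle zone, and $S_{\rm out}$ still contains order $n$ other errors. The proof of \eqref{deconv} therefore applies conditionally. Write $\shat/\sigma=1+\epsilon_n$, so that $\P\{|\epsilon_n|>1/2\}=O(1/n)$. The coverage equals
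\[
\E\big[\Psi\big(\iota X,u(1+\epsilon_n),vh\big);\ |\epsilon_n|\le1/2\big]+O(1/n).
\]
Replace $\Psi$ by its expansion. The expansion is bounded in $C^2$, because its leading coefficient converges in $C^2$ and the other terms tend to zero. By Taylor's formula, replacing $\epsilon_n$ by $0$ changes the coverage by at most a constant times
\[
|\E\epsilon_n|+\E\epsilon_n^2+\E|\epsilon_nX|+n^{-1}=O(n^{-2/3}+n^{-1/2}h^{1/2})=O(n^{-2/3}).
\]
This completes the proof.\qed

\section{Technical lemmas}\label{app-lemmas}
We keep the notation of Appendix~\ref{app-coverage} and suppose that Assumptions~\ref{as-design}--\ref{as-error} hold.

\begin{lemma}\label{lem-local}
Let $|t|\le R$.
\begin{enumerate}
\item[(a)] For each $c>0$, the event $\{|V(t)-t|\ge cR\}$ is negligible. This also holds in the model \eqref{critical} with the same $\delta$.
\item[(b)] For fixed $\varrho\ge1$, $\P\{|V(t)-t|>\varrho\}\le C\varrho^{-3}+o(1)$, with an absolute constant $C$.
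\end{enumerate}
\end{lemma}

\begin{proof}
Compare $Q(s)-ts$ with its value at the knot nearest to $t$. For large $n$, the difference has mean at least $(s-t)^2/4$ when $1\le|s-t|\le R$. By convexity of the mean diagram, it has mean at least $c'R|s-t|$ when $|s-t|\ge cR$. Its random part is a sum of terms $\alpha h\veps_i/(2\sigma^2)$, up to sign, and has variance at most $|s-t|$.

Truncate the errors at $n^{1/10}$. Since all moments are finite, this changes the sample on a negligible event and changes the means negligibly. Bernstein's inequality bounds the probability of a nonpositive difference at $s$ by $e^{-c''R^2|s-t|}$. Summing over knots proves (a).

For (b), Kolmogorov's inequality bounds the contribution of $2^j\varrho<|s-t|\le\min(2^{j+1}\varrho,R)$ by $C(2^j\varrho)^{-3}$. Sum over $j$ and use (a).
\end{proof}

\begin{lemma}\label{lem-survive}
For knots $b$ with $|b-R|\le2\varrho$, we have $cn^{-2}\le H^+(b)\le C\sqrt\delta$. The same bounds hold for $H^-(a)$ when $|a+R|\le2\varrho$.
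\end{lemma}

\begin{proof}
For a random walk $(S_j)$ with i.i.d.\ steps, let $p_j=\P\{S_1>0,\dots,S_j>0\}$. If $S_j>0$, some cyclic shift of the steps has all partial sums positive. Thus $p_j\ge\P\{S_j>0\}/j$.

On $[b,b+5\varrho]$ the steps of $Q(s)-Rs$ have means at least $-3\varrho\delta$, and afterwards their means are nonnegative. On each stretch, replace the means by these lower bounds. By the central limit theorem, the sum over each stretch is positive with probability at least $c$. Each stretch has at most $n$ steps, which gives the lower bound.

For the upper bound, compare the first $j_0=\lfloor1/\delta\rfloor$ steps with those of the walk with steps $\delta\xi_k+C\delta$. The Berry--Esseen theorem gives $\P\{S_j>0\}\le\frac12+Cj^{-1/2}+C\sqrt{j\delta}$. By Sparre Andersen's identity \citep[Section~XII.7]{Feller},
\[
c\,\delta^{-1}p_{j_0}\le\sum_{j\ge0}e^{-j\delta}p_j=\exp\sum_{j\ge1}\frac{e^{-j\delta}}j\P\{S_j>0\}\le C\delta^{-1/2}.
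\]
The argument for $H^-$ is symmetric.
\end{proof}

\begin{lemma}\label{lem-leaf}
Let $\omega(j\delta,y)=q_j(y)/j$ for $j\ge1$. For every $A$ there are a polynomial $\rho$ of bounded degree with coefficients $O(\sqrt\delta)$, finitely many signed measures $D_p$ on $\delta\Z_{\ge0}\cap[0,4R]$, and functions $E_p(\ell,y)$, such that with $\omega(0,y)=\rho(y)$,
\begin{equation}\label{leafapprox}
\sum_{\ell\in\delta\Z_{\ge0},\ \ell\le4R}\ \sup_{|y|\le4R}\Big|\omega(\ell,y)-\sum_pD_p\{\ell\}E_p(\ell,y)\Big|=O(n^{-A}).
\end{equation}
Each $E_p$ is independent of $n$, and is a polynomial or a polynomial times $e^{-\ell y^2}$. Moreover:
\begin{enumerate}
\item[(a)] $E_0=\pi^{-1/2}e^{-\ell y^2}$. The total variation of $D_0$ is $O(\sqrt R)$, and that of every other $D_p$ is $O(\sqrt{\delta R})$.
\item[(b)] For smooth $G$ on $[0,\infty)$ supported in $[0,3R]$,
\[
\int G\,dD_p=\sum_{\gamma\in\Gamma,\ \gamma<A}n^{-\gamma}D_{p,\gamma}(G)+O(n^{-A}R^C\|G\|_{C^{j_1}})
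\]
for some fixed $j_1$. The linear forms $D_{p,\gamma}$ do not depend on $n$ and are bounded by $CR^C\|G\|_{C^{j_1}}$.
\item[(c)] $D_0$ does not depend on the error law for given $\delta$. Its expansion consists of $\ell^{-1/2}d\ell$ and terms of order $\delta^{3/2+i}$, $i\ge0$. Next, $D_1=hD_0$, and $E_1$ is $\alpha\sigma^{-4}\E\veps_1^3$ times a universal function. All terms of the other $D_p$ are $O(h^2)$. For normal errors only $p=0$ is needed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_M$ be the density of the standardized sum of $M$ errors, and let $\varphi$ be the standard normal density. The local Edgeworth expansion \citep[Section~XVI.2]{Feller} states that
\begin{equation}\label{edgeworth}
\varphi_M=\varphi\sum_{p=0}^JM^{-p/2}\Pi_p+r_M,\qquad\|r_M^{(i)}\|_\infty\le CM^{-(J+1)/2}.
\end{equation}
Here $\Pi_p$ is a polynomial with the parity of $p$, $\Pi_0=1$, and $\Pi_1(x)=\E\veps_1^3\,(x^3-3x)/(6\sigma^3)$. The reference treats $i=0$ by Fourier inversion. The same proof applies to each fixed $i$ and all large $M$, because a high power of the characteristic function absorbs the extra factor $|t|^i$. If $\beta=1$, Assumption~\ref{as-error} extends the bound to all $M\ge1$.

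An interval of length $\ell$ contains $M=2\sigma^2\ell/(\alpha h)^2$ observations, and
\[
\omega(\ell,y)=\delta\sqrt{2/\ell}\;\varphi_M(\sqrt{2\ell}\,y).
\]
By parity, the $p$th term of \eqref{edgeworth} contributes $\delta h^p\ell^{-b_p}E_p(\ell,y)$, where $b_p=\frac12+\lfloor p/2\rfloor$ and $E_p$ is a polynomial times $e^{-\ell y^2}$. For $0\le p\le J$ define
\[
D_p\{\ell\}=\delta h^p\ell^{-b_p}\quad(\ell>0),\qquad D_p\{0\}=-h^p\delta^{1-b_p}\zeta(b_p).
\]
Since $h^2\le C\delta$, these measures satisfy (a), and their atoms at zero are $O(\sqrt\delta)$.

For a half-integer $b>0$ and a large integer $i_0$, we use the generalized Euler--Maclaurin formula \citep[cf.][]{Navot}
\begin{equation}\label{navot}
\begin{split}
\delta\sum_{j\ge1}(j\delta)^{-b}G(j\delta)={}&\mathcal M_G(1-b)+\sum_{0\le i<i_0}\zeta(b-i)\,\delta^{1-b+i}\frac{G^{(i)}(0)}{i!}\\
&+O(\delta^{i_0-b}R^C\|G\|_{C^{j_1}}).
\end{split}
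\end{equation}
Here $\mathcal M_G(w)$ is the meromorphic continuation of $\int_0^\infty\ell^{w-1}G(\ell)\,d\ell$. To prove \eqref{navot}, write the left side as the inverse Mellin integral of $\mathcal M_G(w)\zeta(b+w)\delta^{1-b-w}$, and move the contour to $\Re w=\frac14-i_0$. The poles crossed are $w=1-b$ and $w=0,-1,\dots,1-i_0$. On the new line, repeated integration by parts bounds $\mathcal M_G$ by $C|w|^{-j_1}R^C\|G\|_{C^{j_1}}$, while $\zeta$ grows polynomially.

The atom $D_p\{0\}$ cancels the term $i=0$ of \eqref{navot}. The remaining terms of $D_p$ have orders $h^p$ and $h^p\delta^{1/2-\lfloor p/2\rfloor+i}$ with $i\ge1$. These are products of powers of $h$, $\sqrt\delta$ and $h^2/\delta$, and they are $O(h^2)$ when $p\ge2$. This proves (b) and (c) for these measures.

It remains to treat $r_M$. If $\beta<1$, then $M=jn^{1-\beta}$ at $\ell=j\delta$, and the contribution of $r_M$ to \eqref{leafapprox} is $O(n^{-A})$ for large $J$. If $\beta=1$, then $M=j$ and $\delta$ is a constant times $h^2$. Taylor's formula for $r_j$ at $0$ gives
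\[
\delta\sqrt{2/\ell}\,r_j(\sqrt{2\ell}\,y)=\sum_{i<i_0}\delta^{(i+1)/2}\pi_{j,i}\,y^i+O\big(\delta^{(i_0+1)/2}R^{i_0}j^{(i_0-J-2)/2}\big),
\]
where the constants $\pi_{j,i}$ are $O(j^{(i-J-2)/2})$. Take $i_0$ large and $J>3i_0$. The remainders then sum to $O(n^{-A})$.

For each $i<i_0$, add a pair $(D_p,E_p)$ with $E_p=y^i$ and $D_p\{j\delta\}=\delta^{(i+1)/2}\pi_{j,i}$. When $i=0$, also give $D_p$ the atom $-\sqrt\delta\sum_{j\ge1}\pi_{j,0}$ at zero. These measures have total variation $O(\sqrt\delta)$. Since $\sum_jj^{i_0}|\pi_{j,i}|<\infty$, Taylor's formula for $G$ at $0$ gives (b), with all terms $O(\delta)=O(h^2)$.

In both cases, set $\rho(y)=\sum_pD_p\{0\}E_p(0,y)$.
\end{proof}

\end{document}
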